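# A Short Convergence Proof for Block Adaptive Iterative Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abtahi, Azghani, and Marvasti proposed the block sparse recovery method BIMATSR for distributed MIMO radars. Their main theorem gives its limit when the sensing matrix has orthonormal blocks of small coherence, the unthresholded iteration is a contraction, and the threshold decreases to a suitable floor. In this paper, we give a short, self-contained proof under the same hypotheses and with the same constants. The residual never grows, so no false block is selected. The steps tend to zero, so no true block can remain unselected. The limit is the least-squares estimate on the true support, which equals the published expression once a sign misprint is corrected. The proof also works when the contraction is assumed only on the true support.

## I. INTRODUCTION

A distributed multiple-input multiple-output (MIMO) radar observes its targets through several widely separated transmitter-receiver pairs. When the position-velocity space is discretized, each cell carries one block of attenuation coefficients, and only the cells containing targets have non-zero blocks. Target estimation is therefore a block sparse recovery problem in which the number of non-zero blocks is unknown.

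The Block Iterative Method with Adaptive Thresholding for Sparse Recovery (BIMATSR) was proposed for this problem in [1]. The main result there, [1, Theorem 1], gives sufficient conditions for convergence and a formula for the limit. Its proof expands the error as a sum of ordered products of iteration-dependent matrices and bounds this sum by geometric series. Two iteration-dependent threshold tests are then derived, and a matrix series is summed to find the limit. We are not aware of another proof of the theorem.

In this paper, we prove the theorem without following the error from one iteration to the next. A single expansion of a square shows that the residual does not grow and that the steps tend to zero. Under the hypotheses of [1], the first fact excludes the false blocks. The second forces the selection of all the true blocks, because a missing one would keep the steps at least as long as the threshold floor. The same fact gives the limit, in whose published formula one sign has to be corrected. Only elementary linear algebra is used.

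Section II fixes the signal model, and Section III reviews the related analyses. The algorithm and the results are stated in Section IV. Section V gives two examples, and Section VI is the conclusion. The proofs are in the appendices.

## II. SIGNAL MODEL

For a fixed realization $\tilde N$ of the noise, the measurement vector is
$$y=\Theta s+\tilde N,\qquad \Theta=[\Theta[1],\dots,\Theta[L]]\in\mathbb C^{M\times Ld},$$
where $s$ consists of $L$ blocks $s[i]\in\mathbb C^d$. As in [1], we assume $\Theta[i]^H\Theta[i]=I$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. Let $S=\{i:s[i]\ne0\}$ have $K\ge1$ elements, and define
$$B_1=\max_{i\ne j}\|\Theta[i]^H\Theta[j]\|,\quad s_1=\max_{i\in S}\|s[i]\|,\quad s_2=\min_{i\in S}\|s[i]\|,\quad \nu=\|\tilde N\|.$$

We write $P$ for the coordinate projection onto the blocks in $S$, and $\Theta_S$ for the corresponding submatrix of $\Theta$. When $\Theta_S$ has full column rank, $s^\star$ denotes the minimizer of $\|y-\Theta x\|$ over the vectors $x$ supported in $S$. Thus, $s^\star-s$ equals $(\Theta_S^H\Theta_S)^{-1}\Theta_S^H\tilde N$ on $S$ and zero elsewhere.

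## III. RELATED SPARSE RECOVERY METHODS

The tools that we use come from the analysis of other recovery methods. Deducing square-summable steps from the decrease of a cost function is standard for iterative thresholding [2], [3]. Gradient steps on a growing index set define the stagewise weak gradient pursuits of [4]. In [5], these pursuits are analyzed by combining support inclusion with residual decrease, for noiseless data, relative thresholds, and an optimized step size. This is the closest argument to ours that we know.

Splitting the residual orthogonally around the best approximation on the support is familiar from the study of orthogonal matching pursuit [6]. Testing the largest remaining coefficient against the coherence is also a standard device for greedy methods; see [7] and, for blocks, [8].

A short maximum-norm induction for iterative thresholding with decreasing thresholds is given in [9]. It treats scalar entries, a unit step size, a geometric threshold schedule, and a thresholding rule without memory. Hence, it does not cover the theorem of [1]. Our contribution is to show that the descent and coherence arguments above suffice for that theorem, with its original constants.

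## IV. THE PROPOSED PROOF

BIMATSR has a relaxation parameter $\lambda>0$ and non-increasing thresholds $\mathrm{Th}_n\ge\mathrm{Th}_{\min}$, which may depend on the iterates. A block is kept from the first time that it reaches the threshold. Starting from $s^0=0$ and $S_0=\emptyset$, the iteration is
$$
\begin{aligned}
r^{n-1}&=y-\Theta s^{n-1},\qquad g^n=\lambda\Theta^Hr^{n-1},\\
S_n&=S_{n-1}\cup\{i:\|s^{n-1}[i]+g^n[i]\|\ge\mathrm{Th}_n\},\\
s^n&=P_n(s^{n-1}+g^n),
\end{aligned}
$$
where $P_n$ is the coordinate projection onto the blocks in $S_n$. Since $s^{n-1}$ vanishes outside $S_{n-1}$, we can write
$$S_n=S_{n-1}\cup\{i:\|g^n[i]\|\ge\mathrm{Th}_n\},\qquad \Delta^n:=s^n-s^{n-1}=P_ng^n.\tag{1}$$
The number of non-zero blocks of $s^n$ is denoted by $f_n$.

### A. Convergence of the BIMATSR Algorithm

Let $\sigma=\|I-\lambda\Theta^H\Theta\|$, which is called $\sigma_m$ in [1]. For every vector $x$, we have
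$$(1-\sigma)\|x\|^2\le\lambda\|\Theta x\|^2\le(1+\sigma)\|x\|^2.\tag{2}$$

**LEMMA 1** If $\sigma<1$, then $\|r^n\|\le\|y\|$ for all $n$, and $\Delta^n\to0$.

**PROOF** See Appendix A.

**LEMMA 2** If $\sigma<1$ and
$$B_1<\frac{(\mathrm{Th}_{\min}-\lambda\nu)(1-\sigma)}{\lambda\sqrt K\,\big[s_1(3-2\sigma)\sqrt K+\lambda\nu\big]},\tag{3}$$
then $S_n\subseteq S$ for all $n$.

**PROOF** See Appendix B.

The remaining hypothesis of [1] involves the quantity
$$
\begin{aligned}
D_{n_0}={}&\lambda s_2-\lambda B_1s_1(K-f-1)-\lambda B_1\sigma^{n_0-1}\sqrt{Kf}\,s_1\\
&-\lambda B_1\sqrt f\,\big[\sqrt Ks_1+\lambda\nu\big]\frac{1-\sigma^{n_0-1}}{1-\sigma}-\lambda\nu,
\end{aligned}\tag{4}
$$
where $f=f_{n_0-1}$ and $\sigma^0=1$. Let us also define
$$G=I-\lambda\Theta^H\Theta,\qquad W=I-PGP=I-P+\lambda P\Theta^H\Theta P.\tag{5}$$

**THEOREM 1** ([1, Theorem 1]) Suppose that $\sigma<1$, that (3) holds, and that $\mathrm{Th}_{n_0}=\mathrm{Th}_{\min}\le D_{n_0}$ for some $n_0\ge1$. Then $S_n=S$ for all large $n$, and
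$$\lim_{n\to\infty}s^n=s+\lambda\,[I+W^\dagger PG]\,P\Theta^H\tilde N=s^\star,\tag{6}$$
where $(\cdot)^\dagger$ is the pseudo-inverse.

**PROOF** See Appendix C.

The appendix of [1] arrives at the matrix $I-PGP$ but expands it with a minus sign before the last term of (5). This misprint is carried into the statement there, and Section V shows that it must be corrected. The intermediate claim of [1, Lemma 2], that the selection is complete by iteration $n_0$, is not part of the theorem. We neither use nor reprove it.

The threshold generator recommended in [1] subtracts $a_1(1-f_n/K_{\max})$ and clips the result at $\mathrm{Th}_{\min}$, where $a_1>0$ and $K_{\max}\ge K$. The proof of Lemma 2 does not use monotonicity of the thresholds, and it gives $f_n\le K$. Hence, under the hypotheses of the theorem, this generator does produce non-increasing thresholds.

The condition $\sigma<1$ forces $\Theta$ to have full column rank, so it fails whenever $M<Ld$. Our proof removes this restriction.

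**COROLLARY 1** Theorem 1 remains true if $\sigma$ is replaced in all its hypotheses, including (3) and (4), by $\sigma_S=\|I-\lambda\Theta_S^H\Theta_S\|$.

**PROOF** See Appendix D.

## V. NUMERICAL EXAMPLES

Both examples have $d=1$ and $n_0=1$, and they can be checked by hand.

First, let $\Theta=I_2$, $s=(1,0)^T$, $\tilde N=(0.1,0)^T$, $\lambda=1/2$, and $\mathrm{Th}_n=\mathrm{Th}_{\min}=1/4$. Then $B_1=0$, $\sigma=1/2$, and $D_1=0.45$, so the hypotheses of Theorem 1 hold. The iterates $s^n=(1.1(1-2^{-n}),0)^T$ converge to $(1.1,0)^T$, in agreement with (6). With the misprinted sign, the formula would give $(1,0)^T$.

Next, let $\Theta=[I,F]$, where $F$ is the unitary Fourier matrix of order 256, so that $B_1=1/16$. Take $K=2$, $s_1=s_2=1$, $\nu=0.1$, $\lambda=1$, and $\mathrm{Th}_n=\mathrm{Th}_{\min}=0.7$. Here $\sigma=1$, and Theorem 1 does not apply. However, $\sigma_S\le1/16$ and $D_1=0.8375$, and the right side of (3) with $\sigma_S$ exceeds $0.09$. Therefore, Corollary 1 gives $s^n\to s^\star$ for this under-sampled system.

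## VI. CONCLUSION

We proved the BIMATSR convergence theorem under its original hypotheses, using one descent inequality and two coherence estimates. The limit, after the correction of one sign, is the least-squares estimate on the true support. The argument needs the contraction condition only on that support, so it also applies to under-sampled systems that meet the coherence and threshold conditions.

## APPENDIX A: PROOF OF LEMMA 1

By (1), we have $\lambda\langle r^{n-1},\Theta\Delta^n\rangle=\langle g^n,P_ng^n\rangle=\|\Delta^n\|^2$. Since $r^n=r^{n-1}-\Theta\Delta^n$, (2) gives
$$\|r^n\|^2=\|r^{n-1}\|^2-\frac2\lambda\|\Delta^n\|^2+\|\Theta\Delta^n\|^2\le\|r^{n-1}\|^2-\frac{1-\sigma}{\lambda}\|\Delta^n\|^2.\tag{7}$$
Hence, $\|r^n\|\le\|r^0\|=\|y\|$ and $\sum_n\|\Delta^n\|^2<\infty$. ∎

## APPENDIX B: PROOF OF LEMMA 2

The least-squares residual $z=y-\Theta s^\star$ is orthogonal to the range of $\Theta_S$, and $\|z\|\le\|y-\Theta s\|=\nu$.

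Assume inductively that $S_{n-1}\subseteq S$. Then $v=s^\star-s^{n-1}$ is supported in $S$, and $r^{n-1}=\Theta v+z$ is an orthogonal sum. By Lemma 1, $\|\Theta v\|\le\|y\|\le\|\Theta s\|+\nu$. Therefore, (2) gives
$$\|v\|\le\sqrt{\frac{1+\sigma}{1-\sigma}}\,\|s\|+\sqrt{\frac{\lambda}{1-\sigma}}\,\nu\le\frac{\sqrt Ks_1+\lambda\nu}{1-\sigma}.\tag{8}$$
The last step uses $1-\sigma^2\le1$ and $\lambda/(1-\sigma)\ge1$; the latter is (2) for a coordinate vector.

For $i\notin S$, we now have
$$\|g^n[i]\|\le\lambda B_1\sum_{j\in S}\|v[j]\|+\lambda\|z\|\le\lambda B_1\sqrt K\,\|v\|+\lambda\nu<\mathrm{Th}_{\min},$$
by (8), (3), and $3-2\sigma\ge1$. Thus, $S_n\subseteq S$. ∎

## APPENDIX C: PROOF OF THEOREM 1

We first simplify the hypothesis on $D_{n_0}$. Lemma 2 gives $f\le K$, so $\sqrt{Kf}\ge f$. Also, $\sigma^{n_0-1}+\frac{1-\sigma^{n_0-1}}{1-\sigma}\ge1$. Hence, the third and fourth terms of (4) together subtract at least $\lambda B_1s_1f$. Since $s_1\ge s_2$, we get
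$$\mathrm{Th}_{\min}\le\lambda(cs_2-\nu),\qquad c=1-(K-1)B_1.\tag{9}$$
Here $c>0$, because (3) forces $\mathrm{Th}_{\min}>0$.

Suppose that $n\ge n_0$ and $S_{n-1}\ne S$. By Lemma 2, the error $e=s-s^{n-1}$ is supported in $S$. Let $e[i]$ be a block of $e$ with the largest norm. We have $\|e[i]\|\ge s_2$, because $e$ agrees with $s$ on a missing block. From $r^{n-1}=\Theta e+\tilde N$ and (9), we obtain
$$\|g^n[i]\|\ge\lambda\Big(\|e[i]\|-B_1\sum_{j\in S\setminus\{i\}}\|e[j]\|-\nu\Big)\ge\lambda\big(c\|e[i]\|-\nu\big)\ge\mathrm{Th}_{\min}=\mathrm{Th}_n.$$
By (1), $i\in S_n$ and $\|\Delta^n\|\ge\mathrm{Th}_{\min}$. Since $\Delta^n\to0$, this can happen only finitely many times.

For all large $n$, we therefore have $S_{n-1}=S_n=S$, and (1) becomes
$$\Delta^n=W(s-s^{n-1})+\lambda P\Theta^H\tilde N.$$
The matrix $W$ acts as $\lambda\Theta_S^H\Theta_S$ on $S$ and as the identity elsewhere, so it is invertible by (2). Using $\Delta^n\to0$ again, we conclude that
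$$s^n\to s+\lambda W^{-1}P\Theta^H\tilde N=s^\star.$$
This is (6), because $[I+W^{-1}PG]P=W^{-1}(W+PGP)P=W^{-1}P$. ∎

## APPENDIX D: PROOF OF COROLLARY 1

With $\sigma_S$ in place of $\sigma$, (2) holds for the vectors supported in $S$. If $S_{n-1}\subseteq S$, then $\Delta^1,\dots,\Delta^{n-1}$ are such vectors. Hence, (7) holds up to iteration $n-1$, and $\|r^{n-1}\|\le\|y\|$. This is all that the induction step of Appendix B needs from Lemma 1. That step applies (2) only to $s$, $v$, and a coordinate vector, which we may choose in $S$.

Thus, $S_n\subseteq S$ and (7) hold for every $n$, and $\Delta^n\to0$. Appendix C uses (2) only on $S$, so it applies unchanged. ∎
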